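# A Short Proof of a Corrected Lifted Flow Cover Inequality for Mixed Integer Programs with Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lifted flow cover inequality of Shebalov and Klabjan for a single mixed 0-1 constraint with variable upper bounds. The proof uses three elementary properties of one function, and evaluates neither the lifting function nor its linear programming relaxation. Examples show that the original statement needs two corrections: the period of the function must be long enough, and lifting coefficients must also be tested beyond the right-hand side. With these corrections the inequality holds for every cover. The same proof gives their second family of inequalities without the assumption of compatible orders. We also prove their closed form for the lifting function when the cover has compatible orders and consists only of large elements. Without the last condition the closed form can fail.

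## 1 Introduction

Fixed charge models in location, production planning and network design bound continuous variables by affine functions of binary ones. Cutting planes for these models are often derived from a single row together with such bounds. This leads to the set $S$ given by

$$
\sum_{i\in N}(\delta_i x_i+b_iy_i)\le d',\qquad 0\le x_i\le u_i+v_iy_i,\quad y_i\in\{0,1\}\quad (i\in N),
$$

where $\delta_i\in\{1,-1\}$, $b_i\ge0$, $u_i\ge0$ and $u_i+v_i\ge0$. Let $P$ be its convex hull.

Flow cover inequalities go back to Padberg et al. (1985), who treat $u=b=0$. Gu et al. (1999) lift them with superadditive functions. Shebalov and Klabjan (2006), abbreviated SK, extend this work to $S$. Our $v_i$ carries a sign and is their $\pm v_i$. All numbering of SK, and all comments on its statements, refer to the manuscript of February 17, 2005.

The main result of SK is the lifted flow cover inequality, their Theorem 6. Its proof has five steps: mixed-integer rounding for the unlifted inequality, a calculation of the relaxed lifting function deferred to a thesis, a three-case proof of superadditivity, a general lifting theorem, and a derivation of the coefficients. For covers with *compatible orders* they compute the lifting function by a long exchange argument (Theorem 7) and obtain a second family of inequalities (Theorem 8).

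We prove both families with one chain of inequalities, relying on no outside result. Theorem 6 of SK is false as printed, so we prove a corrected version, valid for every cover, and show when it coincides with the printed one. Their Theorem 7 is also false in its stated generality. We prove it when every element of the cover is large, meaning that $b_i+v_i$ exceeds the excess of the cover, and we give a partial formula for all other covers.

The inequalities and the functions behind them are due to SK, apart from the corrections. Applying a superadditive function to a constraint is classical; see Gomory and Johnson (1972), Wolsey (1977), Gu et al. (2000) and Atamtürk (2004). The relaxation (2) below is that of Marchand and Wolsey (1999). Louveaux and Wolsey (2003) combine it with rounding to derive flow cover inequalities, and SK follow them for the unlifted inequality. Atamtürk and Günlük (2010) also recover lifted inequalities by direct arguments. Our convexity argument for superadditivity is standard, and Li et al. (2026, Proposition 3.2) use a similar one. The simplification here is that the function has to be checked only at the partial sums of the cover, so the lifting problem never has to be solved.

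Section 2 introduces covers. Section 3 proves the lifted inequality, verifies the explicit coefficients, and explains the corrections. Section 4 treats the lifting function.

## 2 Covers and the flow cover inequality

Partition $N$ into $C$, $L_l$ and $L_u$, with $\delta_i=1$ on $C$. Define

$$
d=d'-\sum_{i\in L_u}\bigl(\delta_i(u_i+v_i)+b_i\bigr),\qquad t=d-\sum_{i\in C}(x_i+b_iy_i),
$$

$$
z_i=\begin{cases}\delta_ix_i+b_iy_i& i\in L_l,\\ \delta_i(x_i-u_i-v_i)+b_i(y_i-1)& i\in L_u.\end{cases}
$$

In this notation the row defining $S$ is

$$
\sum_{i\notin C}z_i\le t. \tag{1}
$$

The set $C$ is a *cover* if its excess $\lambda=\sum_{i\in C}\bigl(u_i+(b_i+v_i)^+\bigr)-d$ is positive. We assume this from now on.

For $i\in C$ let $c_i=|b_i+v_i|$. Let $\eta_i=1-y_i$ if $b_i+v_i\ge0$, and $\eta_i=y_i$ otherwise. The upper bound on $x_i$ says that $x_i+b_iy_i\le u_i+(b_i+v_i)^+-c_i\eta_i$. Summing over $C$ gives

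$$
t\ge\sum_{i\in C}c_i\eta_i-\lambda, \tag{2}
$$

with equality when every $x_i$, $i\in C$, is at its upper bound.

Fix a set $K\subseteq\{i\in C:c_i>\lambda\}$. Number it as $K=\{1,\dots,p\}$ with $c_1\ge\dots\ge c_p$, and put

$$
a_k=c_1+\dots+c_k-\lambda\qquad(0\le k\le p).
$$

In particular $a_0=-\lambda$. The inequality to be lifted is $\sum_{i\in K}(c_i-\lambda)\eta_i\le t$. For the largest possible $K$ it is the flow cover inequality of SK. Their Theorems 6–8 use the set of large elements,

$$
K_0=\{i\in C:b_i+v_i>\lambda\}.
$$

We assume $p\ge1$. If $p=0$, Lemma 1 and Theorem 1 below hold with $g(z)=z$.

**Example 1.** Consider $x_1+x_2+x_3\le5$ with $x_1\le2y_1$, $x_2\le2y_2$ and $x_3\le1+y_3$. Take $C=K=\{1,2\}$ and $L_u=\{3\}$. Then $d=3$, $\lambda=1$, $a_1=1$ and $a_2=3$. The inequality to be lifted is $x_1+x_2-y_1-y_2\le1$. □

## 3 Valid inequalities from covers

### 3.1 Two superadditive functions

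Choose $q$ and $\pi$ in one of two ways:

- **(A)** $q=p$ and $\pi=\max\{d,\ a_p+\lambda\}$;
- **(B)** $q=1$ and $\pi=c_1=a_1+\lambda$.

Let $g$ be the continuous function on $[0,\pi]$ with $g(0)=0$ and slopes

$$
m_0=0\ \text{ on }[0,a_1],\qquad m_j=\frac{\lambda}{c_{j+1}}\ \text{ on }[a_j,a_{j+1}]\ \ (1\le j<q),\qquad m_q=1\ \text{ on }[a_q,\pi].
$$

Put $D=g(\pi)$ and extend $g$ to $\mathbb R$ by $g(z+\pi)=g(z)+D$. The slopes $m_j$ are nondecreasing, so $g$ is convex on $[0,\pi]$.

Choice (A) gives the function of SK, Section 3, except that they always take $\pi=d$. Choice (B) gives the rounding function of SK, Section 4, which is also used by Gu et al. (1999).

**Lemma 1.** For both choices:

1. $0\le g(z+r)-g(z)\le r$ for all $z$ and all $r\ge0$;
2. $g(z)+g(z')\le g(z+z')$ for all $z,z'$;
3. $g(a_k)\le(k-1)\lambda$ for $0\le k\le p$.

*Proof.* Part 1 holds because $g$ is continuous with slopes in $[0,1]$.

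For part 2, shifting $z$ or $z'$ by $\pi$ changes both sides by $D$, so assume $z,z'\in[0,\pi]$. By convexity, moving the two points apart with their sum fixed does not decrease $g(z)+g(z')$. Move them until one reaches an end of $[0,\pi]$. The pair is then $\{0,z+z'\}$ or $\{z+z'-\pi,\pi\}$. In both cases its values add up to $g(z+z')$.

For part 3, the last piece has slope 1 and length at least $\lambda$, so $g(a_0)=g(-\lambda)=-\lambda$. Under (A), $g(a_k)=(k-1)\lambda$ for $k\ge1$ by construction. Under (B), $D=\lambda$ and $g(a_k)\le g(kc_1-\lambda)=(k-1)\lambda$. □

### 3.2 The lifted inequality

For $i\notin C$ define

$$
h_i=\begin{cases}
g(b_i)y_i & i\in L_l,\ \delta_i=1,\\
g(b_i)y_i-x_i & i\in L_l,\ \delta_i=-1,\\
g(-v_i-b_i)(1-y_i)-(u_i+v_iy_i-x_i) & i\in L_u,\ \delta_i=1,\\
g(v_i-b_i)(1-y_i) & i\in L_u,\ \delta_i=-1.
\end{cases} \tag{3}
$$

More choices are available when $i\in L_l$ and $u_i=0$. Let $I_i$ be the set of values of $z_i$ at points of $S$ with $y_i=1$. It lies in the interval with endpoints $b_i$ and $b_i+\delta_iv_i$. For any affine function $L$ of slope $m$ with $L\le g$ on $I_i$, we may instead take

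$$
h_i=\alpha_ix_i+\beta_iy_i,\qquad(\alpha_i,\beta_i)=(\delta_im,\ L(b_i)). \tag{4}
$$

Section 3.3 lists such functions explicitly.

**Theorem 1.** Let $C$ be a cover, let $g$ be given by (A) or (B), and let each $h_i$ be given by (3) or (4). Then

$$
\sum_{i\in C}(x_i+b_iy_i)+\sum_{i\in K}(c_i-\lambda)\eta_i+\sum_{i\notin C}h_i\le d \tag{5}
$$

is valid for $P$.

*Proof.* Fix $(x,y)\in S$. We first show that $h_i\le g(z_i)$. For $\xi\in\{0,1\}$, $r\ge0$ and any $e$, part 1 of Lemma 1 gives

$$
g(e)\xi\le g(e\xi+r),\qquad g(e)\xi-r\le g(e\xi-r).
$$

Put $r_i=u_i+v_iy_i-x_i\ge0$. In the four lines of (3), $z_i$ equals respectively

$$
b_iy_i+x_i,\qquad b_iy_i-x_i,\qquad(-v_i-b_i)(1-y_i)-r_i,\qquad(v_i-b_i)(1-y_i)+r_i,
$$

so the claim holds for (3). In (4), $y_i=0$ forces $h_i=z_i=0$, while $y_i=1$ gives $h_i=L(z_i)\le g(z_i)$.

Now let $T=\{i\in K:\eta_i=1\}$, $k=|T|$ and $w=\sum_{i\in T}c_i-\lambda$. Then $w\le t$ by (2), and $w\le a_k$ by the ordering of $K$. From (1) and Lemma 1,

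$$
\sum_{i\notin C}h_i\ \le\ g\Bigl(\sum_{i\notin C}z_i\Bigr)\ \le\ g(t)\ \le\ g(w)+t-w\ \le\ (k-1)\lambda+t-w\ =\ t-\sum_{i\in T}(c_i-\lambda).
$$

This is (5). □

**Example 1 (continued).** Choice (A) gives $\pi=4$ and $g(-1)=-1$. Thus $h_3=x_3-2$, and (5) reads $x_1+x_2+x_3-y_1-y_2\le3$. □

### 3.3 Explicit coefficients for variables with $u_i=0$

Let $L_j$ be the affine function that agrees with $g$ on its piece of slope $m_j$, for $0\le j\le q$. Put $\mu=D/\pi$, so that $0<\mu<1$, and let $s$ be the least index with $m_s>\mu$. The *chord over* $[e,e']$ is the affine function that agrees with $g$ at $e$ and $e'$.

**Proposition 1.** The following affine functions are at most $g$ on the sets indicated. Each statement remains true after translating the graph by an integer multiple of $(\pi,D)$.

1. $L_j$, on $[0,\infty)$ if $j<s$, and on $(-\infty,\pi]$ if $j\ge s$.
2. The line of slope $\mu$ through $(a_s,g(a_s))$, on $\mathbb R$.
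3. For $a_s-\pi\le e<0$, on $[e,\infty)$: each $L_j$ with $j<s$ and $L_j(e)\le g(e)$; and the chord over $[e,a_j]$, where $j$ is the least index with $L_j(e)\le g(e)$.
4. For $\pi<e\le\pi+a_s$, on $(-\infty,e]$: each $L_j$ with $j\ge s$ and $L_j(e)\le g(e)$; and the chord over $[a_{j+1},e]$, where $j$ is the greatest index with $L_j(e)\le g(e)$.
5. For $a_q-\pi\le e<e'\le a_1$, the chord over $[e,e']$, on $[e,e']$.

*Proof.* The function $g(z)-\mu z$ is periodic, nonincreasing on $[0,a_s]$ and nondecreasing on $[a_s,\pi]$. Hence $a_s$ minimizes it, which is part 2.

Suppose that $L$ has slope $m$ and $L\le g$ on $[0,\pi]$. By convexity this holds for every $L_j$. Increasing $z$ by $\pi$ changes $g-L$ by $(\mu-m)\pi$. So $L\le g$ on $[0,\infty)$ if $m\le\mu$, and on $(-\infty,\pi]$ if $m\ge\mu$. This proves part 1.

If $m\le\mu$, then $g-L$ is also nondecreasing on $[a_s-\pi,0]$. For $e$ in this interval, $L(e)\le g(e)$ therefore implies $L\le g$ on $[e,\infty)$. This proves part 3 for the functions $L_j$.

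For the chord we have $1\le j\le s$, because $L_0(e)=0>g(e)$ and $L_s(e)\le g(e)$. The lines $L_{j-1}$ and $L_j$ meet at $a_j$, and $L_j(e)\le g(e)<L_{j-1}(e)$. So the chord has slope $m\in(m_{j-1},m_j]$ and lies below $g$ on $[0,\pi]$. Moreover $m\le\mu$: this follows from $m_j\le\mu$ if $j<s$, and from part 2 if $j=s$. The preceding paragraph now applies.

Part 4 is the same argument with left and right exchanged, using $L_q(e)>g(e)$ and $L_{s-1}(e)\le g(e)$. Part 5 holds because $g(z)=\min\{z,0\}$ is concave on $[a_q-\pi,a_1]$. □

### 3.4 A note on the original statement

Take $K=K_0$. Then (5) is inequality (17) of SK under (A), and their inequality (27) under (B). The only difference in form is an extra nonnegative term on their right-hand side, which weakens the inequality. Appendix A matches their lifting sets with Proposition 1. We obtain the following.

**Corollary 1.** Let $K=K_0\neq\emptyset$, and read the misprints of SK as in Appendix A.

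1. Theorem 6 of SK holds provided that $d\ge a_p+\lambda$ and that $I_i\subseteq(-\infty,d]$ for every variable lifted by a nonzero pair from their lifting sets.
2. Theorem 8 of SK holds with or without compatible orders.

Theorem 1 needs neither proviso, since it lengthens the period when necessary and tests $L\le g$ on all of $I_i$. In the printed statement neither proviso can be dropped.

**Example 1 (continued).** Here $d=3<a_2+\lambda$. The period $d$ used by SK gives $g(-1)=-\tfrac12$ and the inequality

$$
x_1+x_2+x_3-y_1-y_2-\tfrac12y_3\le\tfrac52 .
$$

The feasible point $x=(2,2,1)$, $y=(1,1,0)$ violates it. □

More generally, whenever $d<a_p+\lambda$, the function with period $d$ has slope less than 1 on part of $[-\lambda,0]$. It therefore exceeds the lifting function at $-\lambda$, where the latter equals $-\lambda$ by Theorem 2 below. So (A) changes the function of SK only in cases where theirs is not a lower bound on the lifting function.

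**Example 2.** Consider $x_1+x_2+x_3\le5$ with $x_1\le1+2y_1$, $x_2\le4y_2$ and $x_3\le1+2y_3$. Take $C=\{1\}$, $L_l=\{2\}$ and $L_u=\{3\}$. Then $\lambda=1$ and $d=a_1+\lambda=2$.

The line $L_1(z)=z-1$ is below $g$ on $[0,d]$, but not on $I_2=[0,4]$. SK admit the resulting pair $(\alpha_2,\beta_2)=(1,-1)$, which gives

$$
x_1+x_2+x_3-y_1-y_2-y_3\le3 .
$$

The feasible point $x=(0,4,1)$, $y=(0,1,0)$ violates it. □

## 4 The lifting function for specially structured covers

For $z\le d$ the lifting function is

$$
f(z)=\min\{\sigma:\ t\ge z\},\qquad\sigma=t-\sum_{i\in K}(c_i-\lambda)\eta_i .
$$

The minimum is over $(x_i,y_i)_{i\in C}$ with $y_i$ binary and $0\le x_i\le u_i+v_iy_i$. For $K=K_0$, the cover has *compatible orders* if the numbering of $K$ also satisfies $b_1\ge\dots\ge b_p$.

For $0\le k\le p$, let $y^k$ be the binary vector with $\eta_i=1$ exactly for $i\in\{1,\dots,k\}$. Put $U_k=\sum_{i\in C}(u_i+v_iy^k_i)$.

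**Theorem 2.** For every cover, $f(z)=-\lambda$ when $z\le-\lambda$. For $z=a_k+\varepsilon\le d$ with $\varepsilon\ge0$, the following hold.

1. If $k<p$, then
$$
f(z)=\begin{cases}(k-1)\lambda+\varepsilon& 0\le\varepsilon\le\min\{U_k,\lambda\},\\ k\lambda&\lambda\le\varepsilon\le c_{k+1}.\end{cases}
$$
2. If $k=p$, then $f(z)=(p-1)\lambda+\varepsilon$ if and only if some point with $\eta_i=1$ for all $i\in K$ has $t=z$. This is the case when $\varepsilon\le U_p$.
3. Suppose that $C=K=K_0$ and the orders are compatible. Then $f(z)=k\lambda$ also for $k<p$ and $U_k<\varepsilon<\lambda$, and $a_p+U_p=d$. Thus $f$ is determined on all of $(-\infty,d]$.

*Proof.* Take a point with $t\ge z$ and let $T=\{i\in K:\eta_i=1\}$. By (2), $\sigma\ge(|T|-1)\lambda$. Hence $\sigma\ge-\lambda$ always, and $\sigma\ge k\lambda$ if $|T|>k$. If $|T|\le k$, then

$$
\sigma\ \ge\ z-\sum_{i=1}^k(c_i-\lambda)\ =\ (k-1)\lambda+\varepsilon .
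$$

For $k=p$, equality holds exactly when $T=K$ and $t=z$.

For upper bounds, take $y=y^k$ and lower the $x_i$ from their upper bounds by a total of $\varepsilon\in[0,U_k]$. This gives $t=a_k+\varepsilon$ and $\sigma=(k-1)\lambda+\varepsilon$. With $\varepsilon=0$, these points also show that $f(z)\le(j-1)\lambda$ whenever $z\le a_j$. The two bounds together prove the first assertion and parts 1 and 2.

In part 3, the point $x=0$, $y=y^k$ shows that $a_k+U_k=d-\sum_{i>k}b_i$. In particular $a_p+U_p=d$. If $|T|\le k$, then at least $p-k$ of the $y_i$ equal 1, so compatible orders give $t\le d-\sum_{i>k}b_i=a_k+U_k$. For $\varepsilon>U_k$ we must therefore have $|T|>k$, and $f(z)\ge k\lambda$. The reverse inequality holds because $z\le a_{k+1}$. □

Under the hypotheses of part 3, this is the formula of Theorem 7 in SK. They assert it also for $C\ne K_0$, omitting $C\setminus K_0$ from the sum $U_k$ and extending the last branch up to $d$. Both steps can fail.

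**Example 3.** Consider $x_1+x_2+3y_1+2y_2\le4$ with $x_i\le y_i$ and $C=\{1,2\}$. Then $\lambda=3$ and $K_0=\{1\}$, so the orders are compatible. The formula of SK gives $f(-1)=0$ and $f(3)=2$.

However, $U_0=2$, so part 1 gives $f(-1)=-1$. Also $t\ge3$ forces $x=y=0$, so $f(3)=3$. □

## 5 Conclusion

The validity of the corrected lifted flow cover inequality rests on three facts: $g$ has slopes in $[0,1]$, it is superadditive, and $g(a_k)\le(k-1)\lambda$. Any function with these properties and $g(0)=0$ can be used in Theorem 1. Compatible orders play no part in validity. In the closed form they are used once, to bound the sum of $p-k$ coefficients $b_i$ from below. We have not addressed the results of SK on facets, NP-hardness or non-domination.

## A Correspondence with the original lifting sets

This appendix only translates notation. Each pair listed by SK arises through (4) from a line in Proposition 1. Formula numbers in the first column refer to their Section 3.3.3.

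| Pairs in SK | Line in Proposition 1 |
|---|---|
| Appendix A, cases 1–3 | Part 1; the pair $(0,0)$ comes from $L_0$ |
| (19), (20), (26) | Part 3 with $e=b_i-v_i$ |
| (21), (22) | Part 4 with $e=b_i+\pi$, moved one period left; part 1 if $b_i=0$ |
| (23) | Part 1 with $j<s$, moved to the period containing $b_i-v_i$ |
| (24) | Part 2 |
| (25) | Part 1 with $j\ge s$ |
| Appendix A, case 4(b) | Part 5 |

Only the untranslated lines $L_j$ with $j\ge s$ need the condition $I_i\subseteq(-\infty,d]$ of Corollary 1.

The sets in Section 4.2 of SK use (B), where $q=s=1$. Let $[e,e']$ be the interval with endpoints $b_i$ and $b_i+\delta_iv_i$. Their three lines are the line of part 2, the chord from $e$ to the next point of $a_1+\pi\mathbb Z$, and the chord to $e'$ from the preceding point of that set. The first chord is a translate of $L_0$ or of the chord in part 3. The second is a translate of $L_1$ or of the chord in part 4.

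We read the following as misprints.

- The function $g$ in their Section 3 has the breakpoints and increasing slopes given in their Section 3.3.1 and its example, and is extended periodically. The formula in their Section 3.2 lists the slopes in reverse order. The symbols $d$ and $d'$ are interchanged in their Theorem 6.
- Their index $s$ should satisfy $m_{s-1}\le D/d<m_s$, and $m_jb_i$ in their (24) should be $(D/d)b_i$.
- Case 4(b) concerns $a_p-d\le b_i-v_i<0$, and its first coordinate has the negative sign given in their Section 3.3.3.
- In their Section 4, the indices $i$ and $k$ in the definition of $g$ are the same. The pairs are those obtained from the three lines above, as in their Section 4.3.
- The thresholds $\min\{\cdot,\lambda\}$ in their Theorem 7 are measured from $a_k$, as in their Appendix B. That appendix also adds to $\sigma$ nonnegative multiples of the $y_i$ with $b_i+v_i<0$. For $K=K_0$ this does not change $f$, since for such $i$ every value of $x_i+b_iy_i$ is attained with $y_i=0$.
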